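\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs,enumitem}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\sfd}{\mathsf{d}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fo}{\mathfrak{o}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\Der}{Der}
\DeclareMathOperator{\gr}{gr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
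\newtheorem{definition}{Definition}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{example}{Example}

\title{Almost Sure Contraction under Nilpotent Noise:\\ Gradings and Growth Rigidity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks for which noise coefficients some drift makes an It\^o stochastic differential equation almost surely contracting.
We consider smooth complete noise fields that satisfy H\"ormander's condition and generate a nilpotent Lie algebra, and distances induced by time-independent, convex, $C^2$ Finsler structures.
In this setting, a contracting drift exists if and only if the algebra has the dimension of the state space and admits a positive grading.
No Lipschitz or growth condition is imposed on the drift.
The main step is a rigidity theorem: unless the algebra has a stratifiable direct factor, the mean divergence of any contracting drift over a ball grows more slowly than every positive power of the radius.
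Thus, the noise itself can forbid strongly superlinear damping.
As an illustration, we give two polynomial noise fields on $\bbR^7$ that preserve a complete Riemannian distance and admit no almost surely contracting drift.
\end{abstract}

\section{Introduction}

Contraction theory certifies that trajectories approach one another by means of an infinitesimal inequality for a Riemannian \cite{LS} or Finsler \cite{FS} structure.
For stochastic systems driven by a common noise, the strongest form of the property is almost sure (AS) contraction, in which the distance decays at a deterministic rate along almost every sample path.
Monmarch\'e \cite{Mon} studied it for additive noise and constant metrics.
Koo, Lee, and Shim \cite{KLS} recently characterized it for state-dependent noise and Finsler distances; see \cite{Wu} for related moment conditions on manifolds.
Their characterization has two parts: the noise must preserve the Finsler structure, and a drift inequality must hold.
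The first part also appears in the design of control contraction metrics \cite{MS}.

The first part restricts the noise.
The second looks like a mere requirement on the drift, to be met by adding enough damping.
This is indeed how $L^p$-contraction behaves for finite $p$ (Proposition~\ref{prop:Lp}).
It is therefore natural to ask: \emph{if the noise preserves a distance, is there always a drift that makes the system AS-contracting?}

The present paper shows that the answer is negative, and determines the exact obstruction for nilpotent noise satisfying H\"ormander's condition.
This class contains nondegenerate additive noise, Brownian motion with its L\'evy areas, and chained-form noise.
For the distances specified in Section~\ref{sec:setup}, a contracting drift exists precisely when the Lie algebra of the noise has dimension $n$ and a positive grading (Theorem~\ref{thm:main}).

Positive gradings are known to characterize the Lie groups with a contracting \emph{automorphism} \cite{Sie}, and they underlie the classification of metric Lie groups with exact dilations \cite{LDNG}.
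Nilpotent algebras without them have been known since \cite{DL}; see \cite{Cor}.
These results do not decide our question, because the flow of a contracting drift need not respect the group law, even at its fixed point.
If the drift has bounded derivatives in an invariant frame, one can recover algebraic information by averaging, in the spirit of \cite{Sha}.
But fast-growing damping is the most obvious candidate for a contracting drift, and outside the nilpotent class it succeeds where bounded derivatives cannot (Example~\ref{ex:sol}).
Most of the paper is therefore devoted to drifts of unrestricted growth.
We prove that, in the absence of a stratifiable direct factor, contraction forces the mean divergence of the drift to grow subpolynomially (Theorem~\ref{thm:rigid}).

The proof borrows several ideas.
We use the fixed-ray method for positive harmonic functions \cite{Mar,CG}, Blackwell's steering argument \cite{Bla}, and Pansu's asymptotic cone \cite{Pan}.
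That an invariant horizontal subspace forces rigidity is also the theme of \cite{LDX}, for quasisymmetric maps.

Section~\ref{sec:setup} fixes the setting.
Section~\ref{sec:main} states the results and reduces them to a growth estimate, which is proved in Section~\ref{sec:growth}.
Section~\ref{sec:discussion} discusses finite moments and non-nilpotent noise, and Section~\ref{sec:application} treats an explicit system.
Two technical lemmas are deferred to the appendix.

\textit{Notation:}
An element $Y$ of a Lie algebra is also regarded as a left-invariant vector field, and $Yu$ is the derivative of a function $u$ along it.
The space of derivations of $\fg$ is $\Der$.
The trace of a linear map on an invariant subquotient $W$ is $\tr_W$.
The letters $c,C$ denote positive constants that may change from line to line.

\section{Problem Setup}
\label{sec:setup}

\subsection{System and Noise Algebra}

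We consider the It\^o equation
\begin{equation}
\label{eqn:sde}
dx=f(x)\,dt+\sum_{j=1}^m\sigma_j(x)\,dW^j_t,\qquad x\in\bbR^n,
\end{equation}
with $f\in C^2$ and $\sigma_j\in C^\infty$.
Its Stratonovich drift is $f_S\coloneqq f-\frac12\sum_j(\partial_x\sigma_j)\sigma_j$.
The \emph{noise algebra} $\fg$ is the Lie algebra of vector fields generated by $\sigma_1,\dots,\sigma_m$.

\begin{hypothesis}
\label{hyp:noise}
The fields $\sigma_j$ are complete, $\fg$ is nilpotent, and the elements of $\fg$ span $\bbR^n$ at every point.
\end{hypothesis}

Under Hypothesis~\ref{hyp:noise}, $\fg$ is finite-dimensional and, by Palais's theorem \cite{Pal}, integrates to a transitive action of a simply connected nilpotent group $G$.
If $\dim\fg=n$, an orbit map $G\to\bbR^n$ is a covering and hence a diffeomorphism.
We then identify $\bbR^n$ with $G$, so that the $\sigma_j$ are right-invariant, and $G$ with $\fg$ through the exponential map.
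We call the drift \emph{linear} if $f_S(x)=-Dx$ in these coordinates for some $D\in\Der$.

A Lie algebra is \emph{positively gradable} if it has a derivation whose eigenvalues have positive real parts.
Equivalently, by the Jordan decomposition, it has a diagonalizable derivation with positive eigenvalues.
It is \emph{stratifiable} if it has a grading $\fm_1\oplus\dots\oplus\fm_s$ generated by $\fm_1$.

\subsection{Finsler Distance and Almost Sure Contraction}

\begin{hypothesis}
\label{hyp:F}
The function $F(x,v)$ is continuous and time-independent. It is positively homogeneous and convex in $v$, and it is positive and $C^2$ where $v\neq0$.
\end{hypothesis}

\begin{definition}
System \eqref{eqn:sde} is \emph{AS-contracting} in $F$ with rate $\lambda>0$ if it is strongly complete and any two solutions driven by the same noise satisfy $\sfd_F(x_1(t),x_2(t))\le e^{-\lambda t}\sfd_F(x_1(0),x_2(0))$ for all $t\ge0$ almost surely. Here, $\sfd_F$ is the length distance of $F$.
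\end{definition}

For a vector field $X$, let $\hat X\coloneqq X\cdot\partial_x+(\partial_xX\,v)\cdot\partial_v$ be its lift to the tangent bundle.

\begin{lemma}
\label{lem:strat}
Suppose that Hypothesis~\ref{hyp:F} holds. If \eqref{eqn:sde} is AS-contracting in $F$ with rate $\lambda$, then, for $v\ne0$,
\begin{equation}
\label{eqn:cond}
\hat\sigma_jF=0\quad(j=1,\dots,m),\qquad \hat f_SF\le-\lambda F.
\end{equation}
The converse holds if the $\sigma_j$ generate a transitive action of a Lie group.
\end{lemma}

\begin{proof}
By \cite[Thm.~6]{KLS} with $p=1$, AS-contraction implies $\hat\sigma_jF=0$ and $\mathscr LF\le-\lambda F$, where $\mathscr L=\hat f_S+\frac12\sum_j\hat\sigma_j^2$ generates the variational dynamics. This gives \eqref{eqn:cond}.

Conversely, the Stratonovich equation without drift has a global flow $g_t$ with values in the group, which acts by isometries.
The substitution $x=g_ty$ turns \eqref{eqn:sde} into $\dot y=(g_t^*f_S)(y)$.
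For each $t$, this field satisfies the inequality in \eqref{eqn:cond}, so it shrinks lengths at rate $\lambda$.
In particular, the distance from $y(0)$ to $y(t)$ grows at a rate bounded by the size of the field at $y(0)$.
A homogeneous Finsler distance is complete, so no solution explodes.
\end{proof}

\section{Noises That Admit Almost Sure Contraction}
\label{sec:main}

\subsection{Characterization}

\begin{theorem}
\label{thm:main}
Suppose that Hypothesis~\ref{hyp:noise} holds. The following are equivalent.
\begin{enumerate}[label=(\alph*),nosep]
\item Some drift makes \eqref{eqn:sde} AS-contracting in some $F$ satisfying Hypothesis~\ref{hyp:F}.
\item $\dim\fg=n$, and $\fg$ is positively gradable.
\item $\dim\fg=n$, and for every $\lambda>0$ a linear drift makes \eqref{eqn:sde} AS-contracting with rate $\lambda$ in a complete Riemannian metric.
\end{enumerate}
\end{theorem}

\begin{theorem}
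\label{thm:rigid}
Suppose that Hypotheses~\ref{hyp:noise} and~\ref{hyp:F} hold and that $\fg$ has no nonzero stratifiable direct factor.
Let \eqref{eqn:sde} be AS-contracting in $F$ with rate $\lambda$, so that $\bbR^n\cong G$.
\begin{enumerate}[label=(\alph*),nosep]
\item For every $\epsilon>0$, the mean of $|\operatorname{div}f_S|$ over the $\sfd_F$-ball of radius $R$ about a fixed point is $O(R^\epsilon)$ as $R\to\infty$. Mean and divergence refer to the Haar measure.
\item Some linear drift makes \eqref{eqn:sde} AS-contracting in the same $F$ with the same rate.
\end{enumerate}
\end{theorem}

The proofs are given in Section~\ref{sec:proofs}. We first comment on the statements.

\begin{enumerate}[label=(\roman*),nosep]
\item The equalities $\hat\sigma_jF=0$ can be satisfied if and only if $\dim\fg=n$ (Lemma~\ref{lem:group}). The grading is thus a second obstruction, which comes from the drift inequality.
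\item Nilpotent Lie algebras of dimension at most six are positively gradable \cite{LDT}. Hence, under Hypothesis~\ref{hyp:noise}, the second obstruction is absent for $n\le6$. Section~\ref{sec:application} shows that it occurs for $n=7$.
\item The assumption on direct factors in Theorem~\ref{thm:rigid} cannot be dropped. For additive noise, $\fg=\bbR^n$ is stratifiable, and every drift $-\nabla U$ with $U$ smooth and strongly convex is AS-contracting, however fast it grows.
\end{enumerate}

\subsection{Reduction to a Lie Group}

\begin{lemma}
\label{lem:group}
Suppose that Hypothesis~\ref{hyp:noise} holds. A function $F$ satisfying Hypothesis~\ref{hyp:F} has $\hat\sigma_jF=0$ for all $j$ if and only if $\dim\fg=n$ and $F$ is left-invariant on $G$.
\end{lemma}

\begin{proof}
The equalities say that $G$ preserves $F$.
Let $\fg_x$ consist of the fields in $\fg$ vanishing at $x$.
The linearization of $Z\in\fg_x$ at $x$ is, up to sign, the action of $\ad Z$ on $\fg/\fg_x$.
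It is nilpotent and its exponential preserves $F(x,\cdot)$, so it is zero.
Thus, $\fg_x$ is an ideal. By transitivity it vanishes at every point, so $\fg_x=0$.
\end{proof}

We now work on an arbitrary simply connected nilpotent group $G$, with a norm $\|\cdot\|$ on $\fg$ that is $C^1$ away from $0$.
Let $\sfd$ be the associated left-invariant distance, $|x|\coloneqq\sfd(e,x)$, and $B_r\coloneqq B(e,r)$.

A vector field is written in the left-invariant frame as a function $u:G\to\fg$.
In this frame, its variational equation is $\dot v=Av$, where $A=A[u]$ is given by
\[
AY\coloneqq Yu+[Y,u],\qquad Y\in\fg.
\]
Its divergence is $\tr A$.
For the field $x\mapsto Dx$ with $D\in\Der$, we have $A\equiv D$.
The Jacobi identity gives
\begin{equation}
\label{eqn:cocycle}
(YA)Z-(ZA)Y=(\partial A)(Y,Z)\coloneqq A[Y,Z]-[AY,Z]-[Y,AZ].
\end{equation}
Note that $\ker\partial=\Der$.

Let $\cC$ be the closed convex cone of \emph{accretive} linear maps $A$, that is, those with $\|e^{-tA}\|\le1$ for $t\ge0$.
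Equivalently, $\langle p,Av\rangle\ge0$ whenever $\langle p,v\rangle=\|p\|_*\|v\|$.
Such maps have nonnegative trace on every invariant subquotient.
A volume-preserving linear contraction is an isometry, so $\fo\coloneqq\cC\cap\ker\tr$ is the Lie algebra of the compact isometry group of the norm.
Consequently,
\begin{equation}
\label{eqn:trace}
|A\bmod\fo|\le C\tr A,\qquad A\in\cC.
\end{equation}
We put $\fk\coloneqq\fo\cap\Der$.

Let $\cK$ be the cone of \emph{accretive fields}: the $u\in L^\infty_{\rm loc}$ for which the distribution $A[u]$ satisfies $\int\varphi A[u]\in\cC$ for all test functions $\varphi\ge0$.
For $u\in\cK$, the divergence $\mu_u\coloneqq\tr A[u]$ is a nonnegative measure.
The translations $(T_xu)(y)\coloneqq u(xy)$ preserve $\cK$, and so does mollification by averaging them.

\begin{definition}
The norm \emph{splits} if $\fg$ is a direct product $\fg'\times\fg''$ with $\fg''\neq0$ stratifiable, and there is a Lie algebra endomorphism $P\ne I$ with $P^2=P$, $\|P\|\le1$, and $\fg'\subseteq P\fg$.
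\end{definition}

Write $\fg=\fm_1\oplus\dots\oplus\fm_s$, where $\fm_i$ is a complement of $\fg^{i+1}$ in $\fg^i$ and $(\fg^i)$ is the lower central series.
Let $\delta_R$ act on $\fm_i$ as $R^i$, and put $Q\coloneqq\sum_i i\dim\fm_i$.
For a test function $\varphi$, put $\varphi_R\coloneqq\varphi\circ\delta_R^{-1}$.

\begin{proposition}
\label{prop:growth}
Suppose that the norm does not split, and let $u\in\cK$ be $C^1$.
\begin{enumerate}[label=(\alph*),nosep]
\item $\mu_u(B_R)=O(R^{Q+\epsilon})$ for every $\epsilon>0$.
\item For a test function $\varphi\ge0$ with $\int\varphi=1$, the means $\bar A_R\coloneqq R^{-Q}\int\varphi_RA[u]$ satisfy $\operatorname{dist}(\bar A_R,\Der)\to0$ as $R\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Section~\ref{sec:growth}.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:rigid}}
\label{sec:proofs}

Suppose that \eqref{eqn:sde} is AS-contracting in $F$ with rate $\lambda$.
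By Lemmas~\ref{lem:strat} and~\ref{lem:group}, $\dim\fg=n$ and $F$ is left-invariant, so we regard $F$ as a function on $\fg$.
Let $u$ represent $-f_S$. Then \eqref{eqn:cond} reads
\begin{equation}
\label{eqn:FA}
dF_v(A(x)v)\ge\lambda F(v)\qquad\text{for all $x$ and all $v\ne0$.}
\end{equation}
For the norm $\|v\|\coloneqq F(v)+F(-v)$, this implies $A(x)-\lambda I\in\cC$.

\textit{Proof of Theorem~\ref{thm:rigid}.}
The norm does not split, and $B_R$ has volume comparable to $R^Q$ by \eqref{eqn:ball} below.
Hence, (a) is Proposition~\ref{prop:growth}-(a).
The means $\bar A_R$ satisfy \eqref{eqn:FA}.
By Proposition~\ref{prop:growth}-(b), some derivation $D$ satisfies it with $\lambda/2$ in place of $\lambda$.
The drift $f_S(x)=-2Dx$ then proves (b), by Lemma~\ref{lem:strat}. \qed

\textit{Proof of Theorem~\ref{thm:main}.}
Clearly, (c) implies (a).
Assume (b). Take a diagonalizable derivation $D$ with eigenvalues at least $1$, and an inner product making its eigenspaces orthogonal.
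Lemma~\ref{lem:strat} with $f_S(x)=-\lambda Dx$ gives (c).

To show that (a) implies (b), we prove the following by induction on $\dim\fg$: if some $C^1$ field has $A-\lambda I\in\cC$ everywhere, with $\lambda>0$, then $\fg$ is positively gradable.
If the norm does not split, Proposition~\ref{prop:growth}-(b) gives a derivation in $\cC+\frac\lambda2I$, and we are done.

If the norm splits, let $\fg_0\coloneqq P\fg$, and let $u_0$ be the restriction of $Pu$ to $\exp\fg_0$.
Since $P$ is an endomorphism, $A[u_0]=PA|_{\fg_0}$.
If $p\in\fg_0^*$ norms $v\in\fg_0$, then $p\circ P$ norms $v$ in $\fg$.
Thus, $A[u_0]-\lambda I$ is accretive for the restricted norm.
By induction, $\fg_0=\fg'\times(\fg_0\cap\fg'')$ is positively gradable.
By Lemma~\ref{lem:factor} in the appendix, so is $\fg'$, and hence so is $\fg'\times\fg''$. \qed

\section{Growth of Accretive Fields}
\label{sec:growth}

This section proves Proposition~\ref{prop:growth}. \emph{Throughout, the norm does not split.}
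We exclude exponential growth first.
We then pass to the asymptotic cone, where a Liouville theorem excludes the remaining growth rates.

\subsection{Preliminaries}

As $R\to\infty$, the brackets $[Y,Z]_R\coloneqq\delta_R^{-1}[\delta_RY,\delta_RZ]$ converge to the bracket of the associated stratified algebra $\fm=\bigoplus\fm_i$.
Let $M$ be its group.
The group laws and left-invariant fields converge in $C^\infty_{\rm loc}$.
Each $D\in\Der$ induces a degree-preserving derivation $\gr D$ of $\fm$.
Fix a basis $Y_1,\dots,Y_n$ adapted to the $\fm_i$, with $Y_1,\dots,Y_d$ spanning $\fm_1$.
A \emph{word} is a product of the operators $Y_1,\dots,Y_d$.
Every element of $\fg^j$ is a linear combination of words of length at least $j$.

We use three known results.

First, by \cite{Gui}, there are bounded open neighborhoods $O_1,O_2$ of $0$ such that
\begin{equation}
\label{eqn:ball}
\delta_RO_1\subseteq B_R\subseteq\delta_RO_2,\qquad R\ge1.
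\end{equation}

Second, the isometries of a left-invariant Riemannian metric on $G$ are affine \cite{Wil,KLD}.
A field $u\in\cK$ with $\mu_u=0$ has $A[u]$ valued in $\fo$, so it is a Killing field of such a metric.
Therefore, $\cI\coloneqq\{u\in\cK:\mu_u=0\}$ is a finite-dimensional space of polynomial fields.
Its elements have constant $A[u]\in\fk$, and both this constant and $u(e)$ can be prescribed.

Third, call $(\Gamma,D_\bullet)$ a \emph{prolongation} of a stratified algebra $\fm$ if $\Gamma$ is a linear map lowering degrees by one, $Y\mapsto D_Y$ is a linear map into the degree-preserving derivations that vanishes on $[\fm,\fm]$, and
\begin{equation}
\label{eqn:prol}
D_YZ-D_ZY=(\partial\Gamma)(Y,Z),\qquad Y,Z\in\fm.
\end{equation}
Morimoto's theorem \cite{Mor} (see \cite[Sec.~2]{AMS}) states that if all the $D_Y$ are skew on $\fm_1$ for some inner product, then they all vanish.

\subsection{Subexponential Growth}

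\begin{lemma}
\label{lem:korn}
There are $r_1$ and constants $C_r$ such that each $u\in\cK$ admits $K\in\cI$ with $\sup_{B_r}\|u-K\|\le C_r\,\mu_u(B_{r_1})$ for all $r$.
\end{lemma}

\begin{proof}
Let $K$ be the projection of $u$ onto $\cI$ in $L^2(B_1)$.
By mollification and the Harnack inequality of Lemma~\ref{lem:harnack} in the appendix, it suffices to treat smooth $u$ and $r=r_0$.
If the claim fails, there are smooth $u_k\in\cK$, orthogonal to $\cI$, with $\sup_{B_{r_0}}\|u_k\|=1$ and $\mu_{u_k}(B_k)\to0$.
They are locally uniformly bounded by Lemma~\ref{lem:harnack}.
Any weak-$*$ limit lies in $\cI$ and is orthogonal to $\cI$, so it is zero.

On the other hand, choose $x_k\in\overline{B}_{r_0}$ with $\|u_k(x_k)\|=1$.
We may assume that $x_k$ converges and $u_k(x_k)\to w$.
For a unit vector $v$ with unit norming functional $p(v)$,
\[
\frac{d}{dt}\langle p(v),u_k(x_k\exp tv)\rangle=\langle p(v),A[u_k]v-[v,u_k]\rangle\ge-C,\qquad 0\le t\le1.
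\]
Thus, $\langle p(v),u_k(x_k\exp tv)\rangle\ge1/2$ for $v$ near $w$, small $t>0$, and large $k$.
The points $\exp tv$ fill a fixed open set, so the weak limit is not zero.
\end{proof}

\begin{lemma}
\label{lem:subexp}
For $u\in\cK$ and fixed $R$, we have $\mu_u(B(x,R))\le e^{o(|x|)}$ as $|x|\to\infty$.
\end{lemma}

\begin{proof}
Assume $\cK\ne\cI$.
Fix a test function $\psi\ge0$ with $\psi\ge1$ on $B_{r_1}$, and let $\ell(u)\coloneqq\int\psi\,d\mu_u$.
By Lemma~\ref{lem:korn}, the cone $\cK/\cI$ has the compact convex base $\{\ell=1\}$ in the weak topology.
The function $\omega(x)\coloneqq\sup_{\ell(u)=1}\ell(T_xu)$ is submultiplicative and locally bounded.
By \eqref{eqn:ball} and the commutator formula, applied layer by layer, every $x$ is a product of a bounded number of factors $\exp(tY_i)$ with $|t|\le C(1+|x|)$.
It thus suffices to show that $\theta\coloneqq\lim_{t\to\infty}t^{-1}\log\omega(\exp tY)\le0$ for each $Y\in\fg$.
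Suppose that $\theta>0$, and write $T_t\coloneqq T_{\exp tY}$.

\textit{Step 1: An eigenvector for $T_t$.}
The functional $\Lambda(u)\coloneqq\int_0^\infty e^{-\theta t}\ell(T_tu)\,dt$ is unbounded on the base.
Otherwise, $c\ell\le\Lambda\le C\ell$, and $g(t)\coloneqq e^{-\theta t}\Lambda(T_tu)$ satisfies $g'=-e^{-\theta t}\ell(T_tu)\le-g/C$, which contradicts the definition of $\theta$.
So there are $u_k$ in the base and $\theta_k\downarrow\theta$ for which $w_k\coloneqq\int_0^\infty e^{-\theta_kt}T_tu_k\,dt$ has $\ell(w_k)\to\infty$.
Since $w_k-e^{-\theta_kt}T_tw_k$ is bounded for fixed $t$, a limit point $w$ of $w_k/\ell(w_k)$ satisfies $T_tw=e^{\theta t}w$ in $\cK/\cI$.

\textit{Step 2: An eigenvector for $G$.}
Join $\exp\bbR Y$ to $G$ by a chain of connected subgroups $G_j$, each normal of codimension one in the next.
Suppose that the base contains eigenvectors of $G_j$ with character $e^\chi$.
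Translation by $G_{j+1}$ produces eigenvectors with the conjugate characters.
These characters form a bounded set because $\omega$ is locally bounded, and they depend polynomially on the conjugating element.
So they all equal $e^\chi$.
Thus, $G_{j+1}$ acts projectively on the compact convex set of these eigenvectors.
Apply the Schauder--Tychonoff theorem to $\exp(2^{-k}Y')$, where $Y'$ is tangent to $G_{j+1}$ but not to $G_j$.
The fixed-point sets are nested, and a common point is an eigenvector of $G_{j+1}$.
By induction, we obtain $u\in\cK\setminus\cI$ and a nonzero homomorphism $\chi:G\to\bbR$ with $T_xu=e^{\chi(x)}u$ modulo $\cI$.

\textit{Step 3: Splitting.}
The group acts unipotently on $\cI$, so we may change $u$ by an element of $\cI$ to make the identity exact.
Then $u=e^\chi Z$ for some $Z\in\fg$, and $A(e)v=\chi(v)Z+[v,Z]$.
Its trace $\chi(Z)$ is positive.
On $\ker\chi$, the map $A(e)$ is nilpotent and accretive, hence zero.
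So $Z$ is central, and $e^{-tA(e)}$ converges to the projection onto $\ker\chi$ along $Z$.
The norm splits, a contradiction.
\end{proof}

\subsection{Large-Scale Averages}

The divergence controls only the part of $A$ transverse to $\fo$.
The next lemma shows that it also controls the large-scale variation of all of $A$.

\begin{lemma}
\label{lem:average}
Let $\varphi$ range over a bounded subset of $C_c^\infty(\fg)$.
There are constants $C$ and $C_W$ such that, for $u\in\cK$, $R\ge1$, and each word $W$ of length $j\ge1$,
\[
\Big|\int\varphi_RA\bmod\fk\Big|\le C\mu_u(B_{CR}),\qquad
\Big|\int\varphi_R\,WA\Big|\le C_WR^{-j}\mu_u(B_{CR}).
\]
\end{lemma}

\begin{proof}
Write $A=A'+A''$, with $A'$ valued in $\fk$ and $A''$ in a fixed complement.
Take a maximal $1$-separated set $\{x_i\}$ containing $x_0=e$, and a partition of unity subordinate to the balls $B(x_i,2)$ with uniformly bounded derivatives.
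Lemma~\ref{lem:korn} gives $K_i\in\cI$ with $\|u-K_i\|\le C\mu_u(B(x_i,r_1))$ on $B(x_i,5)$.
For $\sfd(x_i,x_l)\le3$, the constants $\kappa_i\coloneqq A[K_i]$ and $\kappa_l$ differ by at most $C\mu_u(B(x_i,r_1+3))$.
Summing along simple chains gives $|\kappa_i-\kappa_0|\le C\mu_u(B_{CR})$ whenever $|x_i|=O(R)$.
Integrating by parts on each ball, we obtain, for $\psi$ supported in a ball of radius $O(R)$,
\begin{equation}
\label{eqn:crude}
\Big|\int\psi A''\Big|\le C\|\psi\|_{C^1}\mu_u(B_{CR}),\qquad
\Big|\int\psi(A'-\kappa_0)\Big|\le CR^Q\|\psi\|_{C^1}\mu_u(B_{CR}).
\end{equation}
A word of length $j$ applied to $\varphi_R$ has $C^1$ norm $O(R^{-j})$.
This proves both assertions for $A''$.

To remove the factor $R^Q$ for $A'$, consider a linear map $Y\mapsto\kappa_Y\in\fk$ vanishing on $[\fg,\fg]$.
Suppose that $\kappa_YZ-\kappa_ZY=(\partial\Gamma)(Y,Z)$ on $\fg$ for some linear map $\Gamma$.
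By induction, $\Gamma\fg^{i+1}\subseteq\fg^{i}$, and the induced maps form a prolongation of $\fm$.
By Morimoto's theorem, $\gr\kappa_Y=0$. Being nilpotent and skew, $\kappa_Y=0$.

Consequently, \eqref{eqn:cocycle}, read modulo the image of $\partial$, can be solved for the derivatives $Y_iA'$ with $i\le d$:
\[
Y_iA'=\sum_{l>d}L_{il}(Y_lA')+\sum_{l\le n}L'_{il}(Y_lA''),
\]
with fixed linear maps $L_{il},L'_{il}$.
Each $Y_l$ with $l>d$ is a combination of words of length at least two.
Substituting this identity $Q$ times expresses $WA'$ through words of length at least $j$ applied to $A''$ and words of length at least $j+Q$ applied to $A'$.
Now \eqref{eqn:crude} gives the result.
\end{proof}

\subsection{Passage to the Asymptotic Cone}

A smooth field $w$ on $M$ is \emph{contact} if $A[w]\fm_1\subseteq\fm_1$.
By \eqref{eqn:cocycle} and induction, $A[w]$ then does not raise degrees.
Let $D$ and $\Gamma$ be its components of degree $0$ and $-1$.
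Comparing degrees in \eqref{eqn:cocycle} shows that $D$ is a derivation at each point.
It also shows that $(\Gamma,D_\bullet)$ is a prolongation at each point, where $D_Y\coloneqq YD$ for $Y\in\fm_1$.

Let $\cS$ be the vector space of functions $M\to\Der/\fk$ of the form $\tilde D\bmod\fk$, where $\tilde D:M\to\Der$ is smooth and $\gr\tilde D$ is the degree-zero part of $A[w]$ for a contact field $w$.
A $\Der/\fk$-valued measure $\beta$ on $M$ is \emph{admissible} if it is annihilated by every left-invariant linear differential operator that annihilates $\cS$.
Admissibility is preserved by left translations, by the mollifications $\beta^\varphi\coloneqq\int\varphi(y)T_y\beta\,dy$, and by weak limits.
By linear algebra, every finite jet of a smooth admissible $\beta$ is the jet of an element of $\cS$.

\begin{lemma}
\label{lem:blowdown}
Let $u\in\cK$, $x_k\in G$, $R_k\to\infty$, and $N_k>0$, with $\mu_u(B(x_k,rR_k))=O(N_k)$ for each $r$.
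Push the measure $N_k^{-1}A[u]\bmod\fo$ forward by $y\mapsto\delta_{R_k}^{-1}(x_k^{-1}y)$.
Then a subsequence converges weakly to an admissible measure with values in $(\cC\cap\Der)/\fk$.
\end{lemma}

\begin{proof}
A weak limit $\beta$ exists by \eqref{eqn:trace}.
Fix a test function $\varphi\ge0$, write $R=R_k$, and let
\[
u_k\coloneqq N_k^{-1}\int\varphi_R(y)\,T_{x_ky}u\,dy\in\cK,\qquad A_k\coloneqq A[u_k].
\]
Subtracting an element of $\cI$, we arrange that $u_k(e)=0$ and that $A_k(e)$ has no $\fk$-component.
By Lemma~\ref{lem:average}, $A_k(e)$ is bounded, and $WA_k=O(R^{-j})$ on each $B_{rR}$ for words of length $j\ge1$.
Hence, along a subsequence, $A_k\circ\delta_R$ converges in $C^\infty_{\rm loc}$ to some $\tilde D$.
By \eqref{eqn:cocycle}, $\partial A_k=O(1/R)$, so $\tilde D$ takes values in $\cC\cap\Der$.
By construction, $\tilde D\bmod\fo=\beta^\varphi$.

For the bracket $[\cdot,\cdot]_R$, the field $w_k\coloneqq\delta_R^{-1}u_k\circ\delta_R$ has $A[w_k]=\delta_R^{-1}(A_k\circ\delta_R)\delta_R$.
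On $\fm_1$, this converges in $C^\infty_{\rm loc}$ to $\gr\tilde D$.
Identity \eqref{eqn:cocycle} expresses $A[w_k]$ on brackets through derivatives of its restriction to $\fm_1$, so all of $A[w_k]$ is bounded in $C^\infty_{\rm loc}$.
So is $w_k$, because $w_k(e)=0$ and $Yw_k=A[w_k]Y-[Y,w_k]_R$.
A limit of $w_k$ is a contact field with degree-zero part $\gr\tilde D$.
Thus, $\beta^\varphi\in\cS$ for every $\varphi\ge0$, and the lemma follows.
\end{proof}

\subsection{A Liouville Theorem}

\begin{lemma}
\label{lem:liouville}
Every nonzero admissible measure $\beta$ with values in $(\cC\cap\Der)/\fk$ satisfies $\tr\beta\ge c\,dz$ for some $c>0$, where $dz$ is the Haar measure of $M$.
\end{lemma}

\begin{proof}
Let $\beta$ take values in $\cF/\fk$, where $\cF$ is a closed convex cone with $\fk\subseteq\cF\subseteq\cC\cap\Der$.
We argue by induction on the dimension of its span $\cE$.
If $\cF=\fk$, there is nothing to prove.
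Derivations of $\fg$ act on $\fm$ through $\gr$.
Elements of $\cF$ are accretive for the quotient norm on $\fm_1\cong\fg/[\fg,\fg]$, which is again $C^1$.

\textit{Step 1: An irreducible subspace.}
Let $V\subseteq\fm_1$ be minimal among the $\cE$-invariant subspaces for which $\tr_V$ does not vanish on $\cF$.
We claim that $V$ is irreducible.
Suppose that $0\ne V'\subsetneq V$ is invariant.
By minimality, $T=e^{-tD}$ is an isometry on $V'$ for $D\in\cF$ and $t\ge0$.
For a unit vector $v\in V'$, let $p(v)\in V^*$ be its unique unit norming functional.
Then $T^*p(Tv)=p(v)$.
Hence, $T^*$ permutes the compact set of all these functionals and preserves volume on their span.
The annihilator of that span is a proper invariant subspace of $V$ with the same trace as $V$, a contradiction.

Extend $V$ to a composition series $V=V_1\subset\dots\subset V_r=\fm_1$.
Let $a_i(D)$ be the trace of $D$ on the $i$-th factor, divided by the dimension of that factor.
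Let $\fh$ and $\fn$ be the subalgebra and the ideal of $\fm$ generated by $V$, and put
\[
H\coloneqq\exp\fh,\qquad q\coloneqq\tr_{\fm/\fh},\qquad \tau\coloneqq\tr_{\fn}.
\]
On $\cF$, the functionals $a_i,q,\tau$ lie between $0$ and $\tr$, and they vanish on $\fk$.

The derivations of $\fg$ preserving the series form an algebraic Lie algebra $\fp\supseteq\cE$.
By \cite{Mos}, $\fp$ is the sum of an ideal of nilpotent maps and a reductive algebraic subalgebra $\fl$, which can be chosen to contain any given semisimple element.
For $D\in\fp$, let $S_D$ be its component in the real-diagonalizable part of the center of $\fl$.
Then $D$ and $S_D$ have the same trace on every $\fp$-invariant subquotient.
By irreducibility, $S_D$ acts on the $i$-th factor as the scalar $a_i(D)$.
Since $\fm_1$ generates $\fm$, both $q$ and $\tau$ are nonnegative integer combinations of the $a_i$.
If $\fh$ is not an ideal, then $[V,\fm_1]/[V,V]$ is a nonzero quotient of $V\otimes(\fm_1/V)$ that occurs in $\fm/\fh$.
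In that case, $a_1$ has a positive coefficient in $q$.

\textit{Step 2: The functional $q$ dominates.}
We claim that
\begin{equation}
\label{eqn:dom}
|D\bmod\fk|\le Cq(D),\qquad D\in\cF.
\end{equation}
Otherwise, some $D\in\cF\setminus\fk$ has $q(D)=0$.
Then $a_i(D)=0$ for $i\ge2$, and we may normalize $a_1(D)=1$.
Choose $\fl$ to contain the semisimple part $D_{ss}$ of $D$, and let $S\coloneqq S_D$.
The eigenvalues of $S$ are nonnegative integers.
Since $q(S)=0$, the eigenspaces of $S$ in $\fm$ with positive eigenvalue lie in $\fh$, on which $S$ is the degree.
In particular, the eigenvalue $1$ does not occur in $[\fm,\fm]$, and so it does not occur in $[\fg,\fg]$.

It follows that the eigenspaces $\fg_{(0)}$ and $\fg_{(1)}$ of $S$ in $\fg$ commute.
They generate $\fg$, so $\fg=\fg_{(0)}\times\fg''$, where $\fg''$ is generated by $\fg_{(1)}$ and is stratified by $S$.
The derivation $D_{ss}$ preserves $\fg_{(0)}$.
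It has imaginary spectrum on the abelianization $\fm_1/V$ of $\fg_{(0)}$, and hence on $\fg_{(0)}$.
Along a suitable sequence $t\to\infty$, the contractions $e^{-tD}$ converge to the spectral projection $P$ of $D$ associated with the imaginary axis.
This is an endomorphism with $P\neq I$ and $\fg_{(0)}\subseteq P\fg$.
The norm splits, a contradiction.

\textit{Step 3: Three differential identities.}
Let $v_1,v_2,\dots$ be a basis of $V$.
We claim that there are linear functionals $\ell_{U,j}$ on $\cE/\fk$ such that every smooth admissible function $b$ with values in $\cE/\fk$ satisfies
\begin{align}
v\,q(b)&=0, &&v\in V, \label{eqn:id1}\\
v^{(1)}\cdots v^{(s)}a_i(b)&=0, &&v^{(1)},\dots,v^{(s)}\in V,\ i\ge2, \label{eqn:id2}\\
U\tau(b)&=\textstyle\sum_jv_j\,\ell_{U,j}(b), &&U\in\fm_1. \label{eqn:id3}
\end{align}
To check them at a point, replace $b$ by an element $\tilde D\bmod\fk$ of $\cS$ with the same jet of order $s+1$.
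Then $\tilde D$ takes values in $\cE$ to that order.
Let $w$ be the contact field and $(\Gamma,D_\bullet)$ the prolongation at the point, with $D_Y=Y\tilde D\in\cE$ for $Y\in\fm_1$.
For $Y\in\fm_1$, identity \eqref{eqn:prol} reads
\begin{equation}
\label{eqn:comm}
[\Gamma,\ad Y]Z=D_YZ-D_ZY.
\end{equation}
Taking $Y\in V$ shows by induction that $\Gamma\fh\subseteq\fh$.
It also shows that $D_v=[\Gamma,\ad v]$ on $\fm/\fh$ for $v\in V$.
A commutator has zero trace, which gives \eqref{eqn:id1}.

Next, let $\phi$ be the $\fm_1$-component of $w$, taken modulo $V$.
Then $U\phi=\tilde DU\bmod V$ for $U\in\fm_1$, so $v\phi$ vanishes to order $s+1$ for $v\in V$.
Commuting the operators to the right gives $v^{(1)}\cdots v^{(s)}U\phi=[v^{(1)},[\dots,[v^{(s)},U]]]\phi=0$ at the point.
This proves \eqref{eqn:id2}.

For \eqref{eqn:id3}, it suffices by linear algebra to show the following: if a prolongation with all $D_Y\in\cE$ has $D_v\in\fk$ for every $v\in V$, then $\tau(D_U)=0$.
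Its restriction to $\fh$ is a prolongation, so $D_v|_\fh=0$ by Morimoto's theorem.
Thus, $D_v$ commutes with $\ad v$, and
\[
\tr_{\fm/\fh}D_v^2=\tr_{\fm/\fh}\big(D_v[\Gamma,\ad v]\big)=0.
\]
As $D_v$ is semisimple with imaginary spectrum, it vanishes on $\fm$.
Since $\fn\cap\fm_1=V$, we get $D_Z=0$ on $\fm$ for all $Z\in\fn$.
Now \eqref{eqn:comm} shows by induction that $\Gamma\fn\subseteq\fn$, and that $D_U=[\Gamma,\ad U]$ on $\fn$.
Hence, $\tau(D_U)=0$.

\textit{Step 4: Constancy along cosets.}
Let $b=\beta^\varphi$ with $\varphi\ge0$.
By \eqref{eqn:id1} and \eqref{eqn:dom}, $b$ is bounded on each coset $zH$.
By \eqref{eqn:id2}, the $a_i(b)$ with $i\ge2$ are polynomials on each coset, and so they are constant there.
If $\fh$ is not an ideal, then $a_1(b)$ is constant there too, because $a_1$ occurs in $q$.

If $\fh$ is an ideal, we first modify $\beta$.
Since $H$ is normal, $q(\beta)$ is invariant under left translation by $H$.
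By \eqref{eqn:dom}, the averages of $T_h\beta$ over F\o lner sets of $H$ have a weak limit point $\beta'$.
It is admissible and $H$-invariant, takes values in $\cF/\fk$, and has $q(\beta')=q(\beta)$.
The measures $\tr\beta$ and $\tr\beta'$ are comparable, so we may replace $\beta$ by $\beta'$.

In both cases, $b$ is bounded and $\tau(b)$ is constant on each coset $zH$.

\textit{Step 5: Conclusion.}
For $U\in\fm_1$, the function
\[
h\longmapsto(U\tau(b))(zh)=\big((\Ad_hU)\tau(b)\big)(z)
\]
is a polynomial on $H$.
By \eqref{eqn:id3}, it is a sum of $V$-derivatives of bounded functions.
Averaging it against a test function dilated by a factor $\rho$ therefore gives $O(1/\rho)$.
So its leading homogeneous part vanishes, and the polynomial is zero.
Hence, $\tau(b)$ is constant on $M$.
As $\varphi$ was arbitrary, $\tau(\beta)=c\,dz$ with $c\ge0$.

If $c>0$, we are done because $\tr\beta\ge\tau(\beta)$.
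If $c=0$, then $\beta$ takes values in $(\cF\cap\ker\tau)/\fk$.
Since $\tau\ge\tr_V$ on $\cF$, this cone has smaller dimension, and the induction hypothesis applies.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:growth}}

Write $\mu=\mu_u$, and suppose that $\mu(B_R)/R^{Q+\epsilon}$ is unbounded as $R\to\infty$.
Taking record values, we find $R_k\to\infty$ with
\begin{equation}
\label{eqn:peak}
\mu(B_r)\le(r/R_k)^{Q+\epsilon}\mu(B_{R_k}),\qquad 1\le r\le R_k.
\end{equation}
By Lemma~\ref{lem:subexp}, the function $x\mapsto e^{-|x|/R_k}\mu(B(x,R_k))$ attains its maximum at some $x_k$.
With $N_k\coloneqq\mu(B(x_k,R_k))$, we have
\begin{equation}
\label{eqn:max}
\mu(B(y,R_k))\le N_k\,e^{(|y|-|x_k|)/R_k},\qquad y\in G.
\end{equation}
By \eqref{eqn:ball}, $B(x_k,rR_k)$ is covered by a bounded number of balls of radius $R_k$.
So Lemma~\ref{lem:blowdown} applies.
Its limit $\beta$ is nonzero by the choice of $N_k$, and Lemma~\ref{lem:liouville} gives $\tr\beta\ge c\,dz$.
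In view of \eqref{eqn:ball}, there is $c'>0$ such that
\begin{equation}
\label{eqn:lower}
\liminf_{k\to\infty}N_k^{-1}\mu(B(y_k,\eta R_k))\ge c'\eta^Q
\end{equation}
whenever $0<\eta\le1$ and $\sfd(x_k,y_k)=O(R_k)$.

Pass to a subsequence along which $|x_k|/R_k$ is bounded or tends to infinity.
In the first case, take $y_k=e$.
By \eqref{eqn:peak} and \eqref{eqn:max}, the left-hand side of \eqref{eqn:lower} is at most $\eta^{Q+\epsilon}$, which is impossible for small $\eta$.
In the second case, take $\eta=1$ and let $y_k$ lie on a shortest path from $x_k$ to $e$, at distance $jR_k$ from $x_k$.
By \eqref{eqn:max}, the left-hand side is at most $e^{-j}$, which is impossible for large $j$.
This proves (a).

Finally, \eqref{eqn:cocycle} and Lemma~\ref{lem:average} give $|\partial\bar A_R|\le CR^{-Q-1}\mu(B_{CR})$.
This tends to zero by (a) with $\epsilon=1/2$.
Since $\ker\partial=\Der$, (b) follows. \qed

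\section{Further Discussions}
\label{sec:discussion}

\subsection{Finite Moments}

The obstruction in Theorem~\ref{thm:main} has no counterpart for $L^p$-contraction.

\begin{proposition}
\label{prop:Lp}
For any smooth $\sigma_1,\dots,\sigma_m$, any $p\in[1,\infty)$, and any $\lambda>0$, some smooth drift makes \eqref{eqn:sde} strongly complete and $L^p$-contracting with rate $\lambda$ in the Euclidean distance.
\end{proposition}

\begin{proof}
We may assume $p>\max\{n,2\}$.
Take $f(x)=-g(\|x\|_2^2)x$, where $g$ is smooth and increasing with $g(\|x\|_2^2)\ge\lambda+\frac{p-1}2\sum_j\|\partial_x\sigma_j(x)\|_2^2$.
Integration along segments gives
\[
\langle x-y,f(x)-f(y)\rangle+\frac{p-1}2\sum_j\|\sigma_j(x)-\sigma_j(y)\|_2^2\le-\lambda\|x-y\|_2^2.
\]
This inequality with $p>n$ implies strong completeness \cite[Thm.~2.2 and Lemma~8.4]{SS}.
It\^o's formula then gives the contraction.
\end{proof}

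\subsection{The Role of Nilpotency}

For other noise algebras, a drift with unbounded derivatives can replace a missing grading.

\begin{example}
\label{ex:sol}
On $\bbR^3$, the fields $\sigma_1=\partial_z-x\partial_x+y\partial_y$ and $\sigma_2=\partial_x+\partial_y$ generate the solvable algebra $\mathfrak{sol}$.
They preserve the metric $\xi^2+\eta^2+\zeta^2$, where $\xi=e^zdx$, $\eta=e^{-z}dy$, and $\zeta=dz$.
Let
\[
-f_S=a(x,z)\partial_x+a(y,-z)\partial_y+z\partial_z,\qquad a(x,z)\coloneqq x\big(2+\log(1+x^2+e^{-2z})\big).
\]
Then $z+\partial_xa\ge2$ and $|e^z\partial_za|\le1$.
Half the Lie derivative of the metric along $-f_S$ is therefore at least
\[
2\xi^2+2\eta^2+\zeta^2-|\xi\zeta|-|\eta\zeta|\ge\tfrac12(\xi^2+\eta^2+\zeta^2).
\]
By Lemma~\ref{lem:strat}, the system is AS-contracting with rate $1/2$.
No drift with bounded $A$ is AS-contracting for this noise.
Indeed, an invariant mean applied to \eqref{eqn:cocycle} would give a positive grading, and $\mathfrak{sol}$ has none because it is not nilpotent.
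\end{example}

\section{Application}
\label{sec:application}

For $\varepsilon\in\bbR$, consider on $\bbR^7$ the two complete fields
\[
\sigma_1=\partial_1,\qquad
\sigma_2=\partial_2+\sum_{j=1}^5\frac{x_1^j}{j!}\,\partial_{j+2}-x_3\partial_6-(x_4+\varepsilon x_3)\partial_7.
\]
Put $e_1=\sigma_1$, $e_2=\sigma_2$, and $e_{i+1}=[e_1,e_i]$ for $2\le i\le6$.
These seven fields form a frame, and their only other nonzero brackets are
\[
[e_2,e_3]=e_6+\varepsilon e_7,\qquad [e_2,e_4]=e_7.
\]
Thus, Hypothesis~\ref{hyp:noise} holds with $\dim\fg=7$.
By Lemma~\ref{lem:group}, the noise preserves a complete Riemannian distance for every $\varepsilon$.
These filiform algebras are classical, and their derivations are easy to compute.

On the abelian ideal $[\fg,\fg]$, the map $N\coloneqq\ad e_1$ has $N^5=0\ne N^4$, and $\ad e_2=N^3+\varepsilon N^4$.
Let a derivation $D$ act modulo $[\fg,\fg]$ by $De_1=ae_1+ce_2$ and $De_2=c'e_1+be_2$.
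Then $[D,N]=aN+c(N^3+\varepsilon N^4)$ commutes with $N$.
Computing $[D,\ad e_2]$ in two ways gives
\[
3aN^3+4\varepsilon aN^4=c'N+b(N^3+\varepsilon N^4).
\]
Hence, $c'=0$, $b=3a$, and $\varepsilon a=0$.

If $\varepsilon\ne0$, every derivation is nilpotent.
By Theorem~\ref{thm:main}, no drift makes the system AS-contracting in any Finsler structure satisfying Hypothesis~\ref{hyp:F}.
By Proposition~\ref{prop:Lp}, $L^p$-contraction remains attainable for each finite $p$.

If $\varepsilon=0$, the weights $1,3,4,5,6,7,8$ define a positive grading, so every rate is attained by a linear drift.
The algebra is indecomposable because its center is one-dimensional, and it is not stratifiable because $b=3a$.
By Theorem~\ref{thm:rigid}, every AS-contracting drift has mean divergence $O(R^\epsilon)$ for all $\epsilon>0$.
This noise therefore admits linear damping, but no analogue of the cubic damping $-x-x^3$.

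\section{Conclusion}

For complete nilpotent noise satisfying H\"ormander's condition, we determined when some drift is AS-contracting in a time-independent, convex, $C^2$ Finsler structure.
The answer depends only on $n$ and the noise algebra, and it holds for drifts of arbitrary growth.
In the absence of stratifiable direct factors, the mean divergence of such a drift grows subpolynomially, and a linear drift achieves the same rate in the same distance.

Two questions remain open.
The first is the classification of solvable noise algebras, where Example~\ref{ex:sol} shows that gradings are not the criterion.
The second is the extension to nonsmooth or time-dependent Finsler structures, which our proof does not cover.

\appendix
\section{Technical Lemmas}

\begin{lemma}
\label{lem:harnack}
Suppose that the norm does not split.
There are $r_0\ge1$ and constants $C_r$ such that $\sup_{B_r}\|u\|\le C_r\sup_{B_{r_0}}\|u\|$ for all smooth $u\in\cK$ and all $r$.
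\end{lemma}

\begin{proof}
For $p\in\fg^*\setminus\{0\}$, let $J(p)$ be the set of unit vectors $v$ with $\langle p,v\rangle=\|p\|_*$.
It is the subdifferential of the dual norm, which is strictly convex.
An \emph{extremal} is a curve $(x(t),p(t))$ such that $x$ has left-invariant velocity $v(t)\in J(p(t))$ and $\langle\dot p,Z\rangle=\langle p,[v,Z]\rangle$ for all $Z$.
Since $J$ is upper semicontinuous with compact convex values, extremals exist from any initial data.
Along an extremal,
\begin{equation}
\label{eqn:mono}
\frac d{dt}\langle p,u(x)\rangle=\langle p,Av\rangle\ge0.
\end{equation}

\textit{Step 1: Extremals turn around.}
Fix $\chi\ne0$ in $\fm_1^*$, regarded both as a functional on $\fg$ and as a homomorphism $G\to\bbR$.
Call $p$ \emph{returning} if some extremal from $(e,p)$ reaches $\{\chi<0\}$.
We claim that the returning covectors do not lie in a closed half-space $\{\langle\cdot,Y\rangle\le0\}$ with $Y\neq0$.

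Suppose that they do.
The open set $\Pi\coloneqq\{p:\chi<0\text{ on }J(p)\}$ consists of returning covectors and contains $-\chi$, so $\chi(Y)>0$.
For $p_0\in Y^\perp$, let $t(p_0)$ be the unique minimizer of $t\mapsto\|p_0+t\chi\|_*$.
Then $p_0+t\chi\in\Pi$ for $t<t(p_0)$, so $t(p_0)\le0$.
As $t(\cdot)$ is odd, it vanishes identically.
Therefore, $\Pi=\{\langle\cdot,Y\rangle<0\}$, and the projection onto $\ker\chi$ along $Y$ has norm at most one.
Since the norm does not split, $Y$ is not central.

The map $(\ad Y)^*$ is then nilpotent and nonzero on $Y^\perp$, so its flow has unbounded forward orbits there.
Hence, the restriction of the dual norm to $Y^\perp$ has a point of differentiability $p_0$ at which it strictly increases along this flow.
That is, $\langle p_0,[Y,v]\rangle>0$ for all $v\in J(p_0)$.
By upper semicontinuity, extremals satisfy $\frac d{dt}\langle p,Y\rangle\le-c$ while $p$ stays in a small closed ball about $p_0$.

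An extremal from $(e,p_0+\eta\chi)$ stays in that ball up to a time $t_0$ that is independent of small $\eta>0$.
It enters $\Pi$ by time $O(\eta)$ and remains there.
During $[t_0/2,t_0]$, it lies in a fixed compact subset of $\Pi$, where $\chi(v)\le-c'$.
Thus, $\chi(x(t_0))\le C\eta-c't_0/2<0$ for small $\eta$.
So $p_0+\eta\chi$ is returning although it is positive on $Y$. This proves the claim.

By compactness, finitely many returning covectors positively span $\fg^*$.
The endpoints of their extremals also serve for all nearby $\chi$.
Using \eqref{eqn:mono} and left invariance, we obtain a finite set $\Sigma\subset G$ and constants $c,C$ with the following property.
For every smooth $u\in\cK$, $x\in G$, and unit $\chi$, there is $y\in\Sigma$ with
\begin{equation}
\label{eqn:step}
\chi(y)\le-c,\qquad\|u(x)\|\le C\|u(xy)\|.
\end{equation}

\textit{Step 2: Steering.}
Let $\pi:G\to\fm_1$ be the abelianization, and give $\fm_1$ a Euclidean norm $\|\cdot\|_2$.
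Let $R=|x|$ be large.
Choose points $x=z_0,\dots,z_N=e$ on a shortest path, with $N=O(R)$, consecutive distances at most one, and $\|\pi z_{j+1}-\pi z_j\|_2\le c/2$.
Put $x_0=x$ and $x_{j+1}=x_jy_j$, where $y_j$ is given by \eqref{eqn:step} at $x_j$, with $\chi$ in the direction of $\Delta_j\coloneqq\pi x_j-\pi z_j$.
Then
\[
\|\Delta_{j+1}\|_2^2\le\|\Delta_j\|_2^2-c\|\Delta_j\|_2+C,
\]
so $\Delta_j$ is bounded by a universal constant.

Interpolate both sequences at bounded speed, rescale time by $R$, and apply $\delta_R^{-1}$.
As $R\to\infty$, subsequences converge to horizontal curves of $M$ with the same starting point and the same projection to $\fm_1$.
Such curves coincide.
By \eqref{eqn:ball}, $|x_N|=o(R)$, uniformly in $x$ and $u$.
Hence, for $|x|\ge r_0$ we have $|x_N|\le|x|/2$ and $\|u(x)\|\le e^{C|x|}\|u(x_N)\|$.
Iteration completes the proof.
\end{proof}

\begin{lemma}
\label{lem:factor}
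If a direct product $\mathfrak a\times\mathfrak b$ is positively gradable, then so is $\mathfrak a$.
\end{lemma}

\begin{proof}
After moving an abelian factor from $\mathfrak a$ to $\mathfrak b$, we may assume that the center of $\mathfrak a$ lies in $[\mathfrak a,\mathfrak a]$.
Let $D$ be a derivation of the product with spectrum in the open right half-plane.
Its diagonal block $D_{\mathfrak a}$ is a derivation of $\mathfrak a$, and its off-diagonal blocks take values in the center.
So $D$ is block diagonal modulo the center and the derived algebra.
One of these blocks is the action of $D_{\mathfrak a}$ on $\mathfrak a/[\mathfrak a,\mathfrak a]$.
Its eigenvalues have positive real parts, and every eigenvalue of $D_{\mathfrak a}$ is a sum of them.
\end{proof}

\end{document}
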